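# The Memory Cost of Curvature-Aware Clipping: A Rate–Distortion Law for DPSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping per-sample gradients in a norm given by a matrix $G$ can reduce the bias of Differentially Private Stochastic Gradient Descent (DPSGD) without increasing its total noise. Xu et al. (2026) control this bias through $\mathrm{Tr}(GF)$, where $F$ is the gradient second-moment matrix. Their minimizer is dense, so they use a diagonal substitute and leave richer geometries open. We determine how small this objective can be when $G$ must be specified in $m$ bits. For worst-case gradients in $\mathbb R^d$ with prescribed bounds on their spectral tails, the answer is $J^\star+D(m/d)$ up to a universal factor. Here $J^\star$ is the full-matrix optimum and $D$ is the Gaussian distortion–rate function of the spectrum. For $n\times n$ layers whose per-sample gradients have rank at most $r$, the rate $m/d$ is multiplied by $n/r$, up to universal factors in both rate and value. We also give a lower bound on the actual clipping bias. The lower bounds hold however the geometry is selected. The upper bounds concern representation only, and are not efficient or private learning procedures.

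## 1 Introduction

DPSGD (Abadi et al., 2016) clips each per-sample gradient to a ball and adds spherical noise. When gradients are anisotropic, an ellipsoid can hold more of them at the same total noise. Xu et al. (2026) show that their bias bound is minimized by $G^\star\propto F^{-1/2}$, which improves on the ball by a factor of up to $d$.

A large model cannot store $G^\star$. Their algorithm, CA-DPSGD, keeps a diagonal matrix, and they identify the missing correlations as a limitation. Kronecker products, block-diagonal matrices and low-rank corrections are all candidates for closing the gap. A counterexample to one of them says nothing about the others.

We therefore optimize over all families of geometries with a given description length. **We prove the following.**

- **A lower bound for every family.** For worst-case gradients with a given spectral profile, no $m$-bit geometry brings the objective below $D(m/d)$. If the per-sample gradient of each $n\times n$ layer has rank at most $r$, the bound is $D(mn/(dr))$ (Theorem 2).
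- **Matching constructions.** For unrestricted gradients, the bound is asymptotically exact whenever it dominates $J^\star$ (Theorem 3). For rank-$r$ gradients, its maximum with $J^\star$ is tight up to universal factors in rate and value, with no logarithmic loss (Theorem 4).
- **Actual misalignment.** If $r$ divides $n$ and $m=o(d^2r/n)$, there is a dataset on which every geometry in the family makes the mean clipped gradient vanish, oppose the true gradient, or be nearly orthogonal to it. A dense geometry with the same radius and noise budget has zero bias (Theorem 5).

## 2 Related Work

Square-root noise shaping appears in AdaCliP (Pichapati et al., 2019), in GeoClip (Gilani et al., 2025), and in private mean estimation (Aumüller et al., 2024; Dagan et al., 2024). Nikolov and Tang (2024) establish the near-optimality of Gaussian noise for unbiased private means, with no restriction on its covariance. Compact alternatives include the low-rank version of GeoClip, low-rank private preconditioners (Koskela et al., 2026) and Kronecker factors (Molina Van den Bosch et al., 2026). Without privacy, Feinberg et al. (2023) bound the cost of a low-rank approximation by spectral tails. These works analyze particular representations.

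Gaucher et al. (2026) prove lower bounds for private mean estimation with unknown covariance, whereas our bounds persist when $F$ is known exactly. Epasto et al. (2026) prove space lower bounds that arise from capping user contributions. The closest result we know is Appendix C.7 of arXiv:2612.08755. It uses Haar-random eigenvectors to bound the memory of compressed spectral preconditioners in non-private regression. We know of no earlier characterization that covers arbitrary clipping matrices, every spectral profile and every bit budget, or that accounts for low-rank per-sample gradients.

Reverse water-filling (Cover and Thomas, 2006) and subspace quantization (Dai et al., 2008) are classical. Other borrowed ideas are credited where they are used.

## 3 Preliminaries

**Gradients.** The model has $\ell$ weight matrices of size $n\times n$, so $d=\ell n^2$. For $1\le r\le n$, let $\mathcal A_r\subseteq\mathbb R^d$ consist of the vectors whose $\ell$ blocks all have rank at most $r$. A linear layer applied to $r$ tokens per sample has gradients of this form. Put
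$$s=\ell rn=dr/n .$$
The *unrestricted* case is $r=n$, where $s=d$. Taking $n=r=1$ gives this case in every dimension.

A dataset is a finite list of gradients in $\mathcal A_r$. It has mean $\bar g=\mathbb E[g]$ and second moment $F=\mathbb E[gg^\top]$. Every such list arises from linear losses.

**Geometries.** A *geometry* is a matrix $G\succ0$ with $\mathrm{Tr}(G^{-1})\le d$. The associated noise $\mathcal N(0,\sigma^2G^{-1})$ then has at most the total variance of vanilla DPSGD. With $\|g\|_G^2=g^\top Gg$ and clipping radius $C$, the mean clipped gradient is
$$\bar g_G=\mathbb E\big[g\min\{1,C/\|g\|_G\}\big].$$
Xu et al. prove $\|\bar g-\bar g_G\|_G\le \mathrm{Tr}(GF)/C$. The square of the same trace appears in the bias term of their convergence theorem.

An *$m$-bit family* is a set $\mathcal G$ of at most $2^m$ geometries, fixed before the data. If an algorithm computes its geometry from $m$ bits of state by a fixed map, all the geometries it can use form such a family. At fixed precision, diagonal and Kronecker geometries have $m=O(d)$.

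**The minimax value.** A *profile* is a nonzero sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$. Write $\mu_1(M)\ge\mu_2(M)\ge\cdots$ for the eigenvalues of $M$. Let $\mathcal F$ be the set of second moments of datasets in $\mathcal A_r$ that satisfy
$$\sum_{i>k}\mu_i(F)\le\sum_{i>k}\lambda_i\qquad(0\le k<d).\tag{1}$$
We study
$$J_m=\inf_{|\mathcal G|\le2^m}\ \sup_{F\in\mathcal F}\ \min_{G\in\mathcal G}\ \mathrm{Tr}(GF).$$
The family may depend on the profile, and its member is chosen with full knowledge of the data. Vanilla DPSGD has worst-case value $\sum_i\lambda_i$. The full-matrix optimum for spectrum $\lambda$ is
$$J^\star=\Lambda^2/d,\qquad \Lambda=\sum_i\sqrt{\lambda_i}.$$

**Distortion–rate function.** For $R\ge0$, define $\theta(R)\in(0,\lambda_1]$ and $D(R)$ by
$$\frac12\sum_i\log_2^+\frac{\lambda_i}{\theta(R)}=R,\qquad D(R)=\sum_i\min\{\lambda_i,\theta(R)\},\tag{2}$$
where $\log^+=\max\{\log,0\}$. This is Shannon's distortion–rate function for $\mathcal N(0,\mathrm{diag}(\lambda))$. We use only formula (2), and do not assume Gaussian gradients.

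## 4 Memory-Limited Clipping

### 4.1 The Limit on Every Clipping Geometry

The lower bound rests on a random low-rank direction that no fixed geometry is likely to shorten.

**Lemma 1 (Negative Moment Bound).** *There is a random unit vector $u\in\mathcal A_r$ such that every geometry $G$ satisfies*
$$\mathbb E\,\|u\|_G^{-s}\le\det(G)^{-s/(2d)}\le1 .$$

See Appendix A. In particular, $\|u\|_G\le1/2$ has probability at most $2^{-s}$, so halving the norm of one such direction costs about $s$ bits. Distributing $m$ bits among many directions leads to (2).

**Theorem 2 (Memory Lower Bound).** *For every profile, every $1\le r\le n$ and every $m\ge0$,*
$$J_m\ \ge\ \max\{J^\star,\ D(m/s)\}.$$

Appendix B gives the proof. The hard dataset is drawn from a distribution that does not depend on the family. With probability at least $1-2^{-t}$, it forces $\mathrm{Tr}(GF)\ge D((m+t)/s)$ for all members at once. This probability bound therefore also covers families generated from data-independent randomness.

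### 4.2 Geometries That Attain the Limit

Both constructions have the form
$$G^{-1}=\beta I+\alpha\sum_j\sqrt{\kappa_j}\,q_jq_j^\top .\tag{3}$$
The scalars $\alpha,\beta,\kappa_j$ are fixed in advance, and the $m$ bits specify the orthonormal directions $q_j$.

**Unrestricted gradients.** We quantize a direction of energy $\lambda_i$ with at most $\frac d2\log_2^+(\lambda_i/\theta)$ bits, where $\theta=\theta(m/d)$, and then orthogonalize.

**Low-rank gradients.** The eigenvectors of $F$ need not have low rank, even when all the gradients do. Algorithm 1 quantizes residuals of individual gradients instead. For a proper subspace $Q$, let $P_Q^\perp$ project onto $Q^\perp$. Fix a maximal subset $\mathcal C(Q)$ of
$$\big\{P_Q^\perp g/\|P_Q^\perp g\|_2:\ g\in\mathcal A_r\setminus Q\big\}$$
with pairwise angles at least $\pi/12$, and put $\mathcal C(\mathbb R^d)=\{0\}$. We will show that $|\mathcal C(Q)|\le2^{26s}$, however small the residuals are.

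> **Algorithm 1: Quantized Residual Pursuit**
>
> **Require:** $F$, profile $\lambda$, budget $m$.
>
> 1. Set $K=\lfloor m/(26s)\rfloor$ and $Q_0=\{0\}$.
> 2. For $j=1,\dots,K$, choose $q_j\in\mathcal C(Q_{j-1})$ maximizing $q_j^\top Fq_j$, and set $Q_j=Q_{j-1}+\mathbb Rq_j$.
> 3. Store the $K$ codeword indices. They determine $G$ through (3), with $\kappa_j=\theta(j/12)$ and $\alpha,\beta$ as in Appendix D.

The codebooks do not depend on the data and are not charged to $m$.

## 5 Theoretical Analysis

**Tightness for Unrestricted Gradients.**

**Theorem 3.** *Let $d\ge2$ and $\gamma_d=(3d^3)^{1/d}$. For unrestricted gradients, every profile and every $m\ge0$,*
$$\max\{J^\star,D(m/d)\}\ \le\ J_m\ \le\ \Big(\sqrt{J^\star}+\gamma_d\sqrt{D(m/d)}\Big)^2 .$$

The two sides differ by a factor of at most $(1+\gamma_d)^2$, which is below $36$ and tends to $4$. If $d\to\infty$ and $J^\star=o(D(m/d))$, then $J_m=(1+o(1))D(m/d)$. See Appendix C.

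**Tightness for Low-Rank Gradients.**

**Theorem 4.** *For every profile, every $1\le r\le n$ and every $m\ge0$,*
$$\max\{J^\star,D(m/s)\}\ \le\ J_m\ \le\ \Big(9\sqrt{J^\star}+\tfrac32\sqrt{D\big(m/(312s)\big)}\Big)^2 .$$
*Algorithm 1 achieves the upper bound.*

A rank constraint thus makes each stored bit worth $\Theta(n/r)$ bits. See Appendix D.

**Actual Clipping Bias.** The trace objective is only an upper bound on bias. The next result shows that limited memory also damages the clipped gradient itself.

**Theorem 5.** *Suppose $r$ divides $n$. Let $k\le d/2$ be a positive multiple of $n/r$, let $C^2\ge 2k/d$, and put*
$$\varphi=128C^2+\frac m{sk}+\frac1s .$$
*For every $m$-bit family $\mathcal G$, there is a dataset of $3k$ gradients in $\mathcal A_r$, of norm at most $1$ and with $\bar g\ne0$, such that:*

1. *some geometry clips no gradient at radius $C$;*
2. *every $G\in\mathcal G$ satisfies, at radius $C$,*
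$$\langle\bar g_G,\bar g\rangle\le\varphi\,\|\bar g\|_2^2\qquad\text{and}\qquad\langle\bar g_G,\bar g\rangle\le\sqrt\varphi\,\|\bar g_G\|_2\|\bar g\|_2 .$$

The first inequality survives averaging over any sequence of geometries from $\mathcal G$. The second concerns each geometry separately, and is unaffected by rescaling the learning rate.

If $d\to\infty$ and $m=o(sd)$, take $k$ to be the least positive multiple of $n/r=d/s$ that is at least $\sqrt{md/s}$, and take $C^2=2k/d$. Since $s\ge\sqrt d$,
$$\varphi\le257\big(\sqrt{m/(sd)}+1/s\big)\longrightarrow0 .$$
For unrestricted gradients, this covers every family with $o(d^2)$ bits. Appendix E proves the theorem.

## 6 Examples

**Gradients in a $k$-dimensional subspace.** Let $\lambda_1=\dots=\lambda_k=1/k$, with the other entries zero. Vanilla DPSGD has value $1$, while $J^\star=k/d$ and $D(R)=4^{-R/k}$. With $b=m/d$ bits per parameter, Theorem 2 gives
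$$J_m\ge4^{-bn/(rk)} .$$
For unrestricted gradients with $d=10^8$ and $k=1000$, the full matrix improves the objective by a factor of $10^5$. No family using $32$ bits per parameter can guarantee an improvement of even $5\%$.

**Power-law spectra.**

**Corollary 6.** *Let $\lambda_i=i^{-\nu}$ with $\nu>1$. Up to factors depending only on $\nu$,*
$$J_m\asymp J^\star+(1+m/s)^{1-\nu}.$$
*As $d\to\infty$, the memory needed and sufficient for $J_m=O(J^\star)$ has order $sd$ if $1<\nu<2$, and order $sd^{1/(\nu-1)}$ if $\nu>2$.*

The calculation is in Appendix F.

**Diagonal and Kronecker geometries can be far from the limit.** Let $\ell=r=1$, with $n$ a power of two. Take the $n$ gradients $v_iv_i^\top$, where the $v_i$ are the normalized columns of a Hadamard matrix. The spectrum is flat with $k=n$.

All diagonal entries of $F$ equal $1/d$, so every diagonal geometry has value $\mathrm{Tr}(G)/d\ge1$. For a geometry $G=A\otimes B$, the AM–GM and Hadamard inequalities give
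$$\mathrm{Tr}(GF)=\frac1n\sum_i(v_i^\top Av_i)(v_i^\top Bv_i)\ge(\det A\det B)^{1/n}=\det(G)^{1/d}\ge1 .$$
Neither family improves on vanilla DPSGD at any precision. With $156\log_2n$ bits per parameter, Theorem 4 gives value at most $111/n$.

## 7 Conclusion

The worst-case benefit of a clipping geometry of limited size is governed by the distortion–rate function of the gradient spectrum. Up to constants, the rate is the number of bits per parameter times the ratio of layer width to gradient rank.

Our results concern bias and noise at a single iteration, and do not bound final excess risk. A particular network may also have useful structure beyond its spectrum and gradient rank. It remains open whether Theorem 4 can be achieved efficiently from privatized data.

## Appendix A. Proof of Lemma 1

We use the normalization of the matrix angular central Gaussian density (Chikuse, 1990). If $S\succ0$ is $n\times n$ and $A$ is a uniformly random $n\times r$ matrix with orthonormal columns, then
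$$\mathbb E\det(A^\top SA)^{-n/2}=\det(S)^{-r/2}.\tag{4}$$
Its one-column case gives the following. If $V$ has $p$ orthonormal columns and $u$ is uniform on the unit sphere of their span, then
$$\mathbb E\|u\|_G^{-p}=\det(V^\top GV)^{-1/2}.\tag{5}$$

**The distribution.** Draw independent copies $A_1,\dots,A_\ell$ of $A$. View $g\in\mathbb R^d$ as a list of $\ell n$ columns $g_c\in\mathbb R^n$, and let $l(c)$ be the layer of column $c$. Let $V$ be the $d\times s$ block-diagonal matrix with blocks $A_{l(c)}$. Its columns are orthonormal and its range lies in $\mathcal A_r$. Given $V$, draw $u$ uniformly from the unit sphere of that range.

**Separating the columns.** We eliminate columns successively, in the spirit of the echelon argument of Anari et al. (2018). Define the Schur complements $S_c\succ0$ of $G$ by
$$y^\top S_cy=\min\{\|g\|_G^2:\ g_c=y,\ g_{c'}=0\text{ for }c'>c\}.$$
Then $\det G=\prod_c\det S_c$.

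The corresponding Schur complement $S'_c$ of $V^\top GV$ is given by the same minimum, with every column confined to the range of its $A_l$. Restricting a minimum can only increase it, so $S_c'\succeq A_{l(c)}^\top S_cA_{l(c)}$. Hence
$$\det(V^\top GV)\ge\prod_c\det\big(A_{l(c)}^\top S_cA_{l(c)}\big).$$

**Taking expectations.** Apply (5), independence across layers, Hölder's inequality to the $n$ factors within each layer, and then (4):
$$\mathbb E\|u\|_G^{-s}\le\prod_c\Big(\mathbb E\det\big(A_{l(c)}^\top S_cA_{l(c)}\big)^{-n/2}\Big)^{1/n}=\det(G)^{-r/(2n)}.$$
Finally, $r/n=s/d$, and $\det(G^{-1})\le(\mathrm{Tr}(G^{-1})/d)^d\le1$. ∎

## Appendix B. Proof of Theorem 2

**The bound $J^\star$.** Coordinate vectors lie in $\mathcal A_r$, so $\mathrm{diag}(\lambda)\in\mathcal F$. Since $G_{ii}(G^{-1})_{ii}\ge1$, Cauchy–Schwarz gives
$$d\sum_i\lambda_iG_{ii}\ge\sum_i(G^{-1})_{ii}\sum_i\lambda_iG_{ii}\ge\Lambda^2 .$$

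**The hard dataset.** Draw $u_1,\dots,u_d$ independently as in Lemma 1. The $d$ gradients $\sqrt{d\lambda_i}\,u_i$ have second moment $F=\sum_i\lambda_iu_iu_i^\top$. If $Q$ is a $k$-dimensional subspace containing $u_1,\dots,u_k$, then
$$\sum_{i>k}\mu_i(F)\le\mathrm{Tr}(P_Q^\perp F)\le\sum_{i>k}\lambda_i .$$
Thus $F\in\mathcal F$ for every realization.

**The bound $D(m/s)$.** Discard the indices with $\lambda_i=0$. Put
$$R=m/s,\qquad\theta=\theta(R),\qquad a_i=\min\{\lambda_i,\theta\},\qquad x_i(G)=\|u_i\|_G^2 .$$
As $a_i/\theta\le1$, Lemma 1 and Jensen's inequality give $\mathbb E\,x_i(G)^{-sa_i/(2\theta)}\le1$. By independence,
$$\mathbb E\sum_{G\in\mathcal G}\prod_ix_i(G)^{-sa_i/(2\theta)}\le2^m .$$
Fix a realization for which the sum is at most $2^m$. Every $G\in\mathcal G$ then satisfies
$$\sum_ia_i\log_2x_i(G)\ge-2\theta R .$$
By (2), $\sum_ia_i\log_2(\lambda_i/a_i)=2\theta R$. Adding the two relations and using $\ln y\le y-1$,
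$$0\le\sum_ia_i\ln\frac{\lambda_ix_i(G)}{a_i}\le\sum_i\big(\lambda_ix_i(G)-a_i\big)=\mathrm{Tr}(GF)-D(R).$$

For the probability statement, use $R=(m+t)/s$ instead. By Markov's inequality, the sum is at most $2^{m+t}$ with probability at least $1-2^{-t}$, and the same calculation applies. ∎

## Appendix C. Proof of Theorem 3

The lower bound is Theorem 2. The upper bound uses a standard random covering estimate of the type introduced by Rogers (1963).

**Lemma 7.** *For $d\ge2$ and $0<\varepsilon<1$, there is a set of at most $3d^3\varepsilon^{-d}$ lines through the origin such that every unit vector is within distance $\varepsilon$ of one of them.*

*Proof.* The sine of the angle between two lines is a metric, since it equals $\|uu^\top-vv^\top\|_{\mathrm{op}}$ for unit representatives $u,v$.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. A metric ball of radius $t\le1$ corresponds to two spherical caps, each of area at least $\omega_{d-1}t^{d-1}$ by projection. The sphere has area $d\omega_d\le2d\omega_{d-1}$. The metric ball therefore has probability at least $t^{d-1}/d$.

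It follows that a maximal $(\varepsilon/d)$-separated set has size $M\le d(2d/\varepsilon)^{d-1}\le(2d/\varepsilon)^d$. Using $\ln x\le x/e$, we get $\ln M\le2d^2/(e\varepsilon)$.

A random line is within $\varepsilon(1-1/d)$ of a given line with probability $p\ge\varepsilon^{d-1}/(ed)$. Draw $N=\lfloor3d^3\varepsilon^{-d}\rfloor$ independent lines. Since $Np>\ln M$, with positive probability every member of the separated set is within $\varepsilon(1-1/d)$ of a drawn line. The triangle inequality finishes the proof. ∎

**Decomposing $F$.** Given $F\in\mathcal F$, add $\sum_i\lambda_i-\mathrm{Tr}F\ge0$ to its top eigenvalue. By (1), the spectrum of the resulting $F'\succeq F$ majorizes $\lambda$.

Horn (1954) proved that any vector majorized by the spectrum of a real symmetric matrix $F'$ is the diagonal of $O^\top F'O$ for some orthogonal $O$. Choose such an $O$ for $\lambda$. The columns $z_i$ of $F'^{1/2}O$ satisfy
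$$\|z_i\|_2^2=\lambda_i,\qquad F\preceq\sum_iz_iz_i^\top .$$

**The family.** Write $\theta=\theta(m/d)$ and $\gamma=\gamma_d$, and let $k$ count the indices with $\lambda_i>\gamma^2\theta$. For each $i\le k$, take the lines of Lemma 7 with $\varepsilon_i=\gamma\sqrt{\theta/\lambda_i}$. There are at most $(\lambda_i/\theta)^{d/2}$ of them. By (2), there are at most $2^m$ ways to choose one line for each $i\le k$.

For each choice, fix orthonormal $q_1,\dots,q_k$ such that $Q_i=\mathrm{span}(q_1,\dots,q_i)$ contains the $i$th line. Define $G$ by (3), with $\kappa_j=\lambda_j$, $\beta\in(0,1)$ and $\alpha=(1-\beta)d/\Lambda$. Then $\mathrm{Tr}(G^{-1})\le d$.

**Its value.** Choose the $i$th line within distance $\varepsilon_i$ of $z_i/\|z_i\|_2$. Both $Q_i$ and $Q_i^\perp$ are invariant under $G$. The eigenvalues of $G$ are at most $1/(\alpha\sqrt{\lambda_i})$ on $Q_i$, and at most $1/\beta$ everywhere. Hence
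$$\|z_i\|_G^2\le\frac{\sqrt{\lambda_i}}\alpha+\frac{\gamma^2\theta}\beta\quad(i\le k),\qquad \|z_i\|_G^2\le\frac{\lambda_i}\beta\quad(i>k).$$
Summing, and using $\min\{\lambda_i,\gamma^2\theta\}\le\gamma^2\min\{\lambda_i,\theta\}$,
$$\mathrm{Tr}(GF)\le\frac{J^\star}{1-\beta}+\frac{\gamma^2D(m/d)}\beta .$$
For $x,y>0$, the minimum of $x/(1-\beta)+y/\beta$ over $\beta\in(0,1)$ is $(\sqrt x+\sqrt y)^2$. The minimizing $\beta$ here does not depend on $F$, so the theorem follows. ∎

## Appendix D. Proof of Theorem 4

The lower bound is again Theorem 2. We first bound the codebooks, using the random separation argument of Dudley (1978).

**Lemma 8.** *Every subspace $Q$ satisfies $|\mathcal C(Q)|\le2^{26s}$.*

*Proof.* Warren (1968) proved that $t\ge p$ real polynomials of degree at most $2$ in $p$ variables realize at most $(8et/p)^p$ sign vectors in $\{\pm1\}^t$. Writing each layer as $XY^\top$ with $X,Y\in\mathbb R^{n\times r}$ parametrizes $\mathcal A_r$ quadratically by $p=2s$ variables.

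Let $N=|\mathcal C(Q)|\ge2$, and draw $t=\max\{p,\lceil24\ln N\rceil\}$ independent standard Gaussian vectors $\zeta_j$. Two codewords make an angle of at least $\pi/12$, so each hyperplane $\zeta_j^\perp$ separates them with probability at least $1/12$. They therefore receive the same sign vector with probability at most $e^{-t/12}\le N^{-2}$.

By a union bound, some draw gives all the codewords distinct sign vectors with no zero entries. These are sign vectors of the quadratic polynomials $\langle\zeta_j,P_Q^\perp g\rangle$. With $y=(\ln N)/p$, Warren's bound gives $e^y\le8e(24y+1)$. This forces $y<9$, so $\log_2N<18s/\ln2<26s$. ∎

Algorithm 1 thus has at most $2^{26sK}\le2^m$ possible outputs. Write $\theta_j=\theta(j/12)$ and $D_j=D(j/12)$.

**Step 1: Three consequences of (2).** Let $0\le R'\le R$. For each $\lambda_i>0$, define $\rho_i\ge0$ by
$$\min\{\lambda_i,\theta(R')\}=4^{\rho_i}\min\{\lambda_i,\theta(R)\}.$$
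Then $\sum_i\rho_i=R-R'$. Consequently,
$$D(R')\le4^{R-R'}D(R).\tag{6}$$
Since $4^x-1$ is superadditive on $[0,\infty)$, we also have
$$D_{j-1}-D_j\le(4^{1/12}-1)\theta_j\le\theta_j/8 .\tag{7}$$
Finally, at most $12\sum_i\log_2^+(\sqrt{\lambda_i}/t)$ indices $j\ge1$ have $\sqrt{\theta_j}>t$. Integrating over $t>0$ gives
$$Z:=\sum_{j\ge1}\sqrt{\theta_j}\le\frac{12}{\ln2}\Lambda\le18\Lambda .\tag{8}$$

**Step 2: The residual follows the distortion–rate curve.** This step is a quantized form of adaptive column selection (Deshpande et al., 2006). Let $\tau_j=\mathrm{Tr}(P_{Q_j}^\perp F)$. We prove by induction that
$$\tau_j\le2D_j .\tag{9}$$
The case $j=0$ follows from (1). Assume (9) for $j-1$. Since $\tau_j\le\tau_{j-1}$, we may also assume $\tau_{j-1}>2D_j$.

Put $P=P_{Q_{j-1}}^\perp$ and $M=PFP$, so that $\mu_i(M)\le\mu_i(F)$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at least $\theta_j$. If $k$ counts the indices with $\lambda_i>\theta_j$, then (1) gives
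$$\mathrm{Tr}((I-\Pi)M)\le\sum_i\min\{\mu_i(M),\theta_j\}\le k\theta_j+\sum_{i>k}\lambda_i=D_j<\tfrac12\mathrm{Tr}M .$$

The matrix $M$ is the second moment of the residuals $Pg$. Some sample therefore satisfies $\|(I-\Pi)Pg\|_2^2<\frac12\|Pg\|_2^2$. Its residual is nonzero and makes an angle below $\pi/4$ with the range of $\Pi$.

By maximality of the codebook, some $q\in\mathcal C(Q_{j-1})$ is within angle $\pi/12$ of this residual. Then $q$ is within angle $\pi/3$ of the range of $\Pi$, and
$$q^\top Fq=q^\top Mq\ge\theta_j\|\Pi q\|_2^2\ge\theta_j/4 .$$
The greedy choice $q_j$ does at least as well. By (7),
$$\tau_j=\tau_{j-1}-q_j^\top Fq_j\le2D_{j-1}-\theta_j/4\le2D_j .$$

**Step 3: The value of the geometry.** Take $\beta\in(0,1)$ and $\alpha=(1-\beta)d/Z$, so that $\mathrm{Tr}(G^{-1})\le d$. Put $w_j=1/(\beta+\alpha\sqrt{\theta_j})$ for $j\le K$, and $w_{K+1}=1/\beta$. These weights are nondecreasing, and
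$$\mathrm{Tr}(GF)=\sum_{j=1}^Kw_j(\tau_{j-1}-\tau_j)+w_{K+1}\tau_K=w_1\tau_0+\sum_{j=1}^K(w_{j+1}-w_j)\tau_j .$$
The last expression has nonnegative coefficients, so by (9) we may replace every $\tau_j$ by $2D_j$. Using (7),
$$\mathrm{Tr}(GF)\le\sum_{j=1}^K\frac{\theta_j/4}{\alpha\sqrt{\theta_j}}+\frac{2D_K}\beta\le\frac{Z^2}{4d(1-\beta)}+\frac{2D_K}\beta .$$
By (8), $Z^2/(4d)\le81J^\star$. Since $0\le m/(312s)-K/12<1/12$, inequality (6) gives $2D_K\le\frac94D(m/(312s))$. Optimizing $\beta$ as in Appendix C proves the theorem. ∎

## Appendix E. Proof of Theorem 5

**Random orthonormal directions.** Split the row indices into $n/r$ groups of size $r$. Let $W_j$ consist of the vectors supported on the $j$th group of rows in every layer. These subspaces are mutually orthogonal, have dimension $s$, and lie in $\mathcal A_r$.

Independently in each $W_j$, draw a uniformly random orthonormal frame of $kr/n\le s/2$ vectors. Call the resulting vectors $u_1,\dots,u_k$.

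**Few directions are short.** For a geometry $G$, let
$$I_G=\{i:\|u_i\|_G<2C\},\qquad t_j=\mathrm{Tr}(P_{W_j}G^{-1})/s ,$$
where $P_{W_j}$ projects onto $W_j$. The $t_j$ have average at most $1$. Call $W_j$ *heavy* if $t_j>1/(128C^2)$. Heavy subspaces contain at most $128C^2k$ of the vectors.

Suppose $u_i$ lies in a subspace $W_j$ that is not heavy. Given the earlier vectors, it is uniform on the sphere of a subspace of $W_j$ of dimension $p\ge s/2$. Let $V$ be an orthonormal basis of that subspace. By Markov's inequality, (5), AM–GM, and $(V^\top GV)^{-1}\preceq V^\top G^{-1}V$,
$$\Pr(i\in I_G\mid u_1,\dots,u_{i-1})\le(2C)^p\det(V^\top GV)^{-1/2}\le\Big(\frac{4C^2st_j}{p}\Big)^{p/2}\le16^{-p/2}\le2^{-s}.$$

Let $X_G$ count the members of $I_G$ outside heavy subspaces. Successive conditioning gives $\mathbb E\,2^{sX_G}\le2^k$. Summing over $G\in\mathcal G$, some realization has $X_G\le(m+k)/s$ for all $G\in\mathcal G$. Fix this realization. Then
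$$|I_G|\le\varphi k\qquad\text{for every }G\in\mathcal G .$$

**The dataset.** Along each direction we place the familiar example in which clipping reverses a mean (see Chen et al., 2020). For each $i$, include the three gradients $u_i$, $-u_i/4$ and $-u_i/4$. Then
$$\bar g=\frac1{6k}\sum_iu_i,\qquad\|\bar g\|_2^2=\frac1{36k}.$$

For part 1, take $G^{-1}=\frac12I+\frac d{2k}\sum_iu_iu_i^\top$. Its trace is $d$, and $\|u_i\|_G^2\le2k/d\le C^2$, so nothing is clipped.

For part 2, fix $G\in\mathcal G$ and let $c_i=C/\|u_i\|_G$. Then
$$\bar g_G=\frac1{3k}\sum_iy_iu_i,\qquad y_i=\min\{1,c_i\}-2\min\{\tfrac14,c_i\}.$$
We always have $y_i\le1/2$. If $i\notin I_G$, then $c_i\le1/2$ and so $y_i\le0$. Therefore
$$\sum_iy_i\le\sum_{i\in I_G}y_i\le\min\big\{\varphi k/2,\ \sqrt{\varphi k}\,\|y\|_2\big\}.$$
Since $\langle\bar g_G,\bar g\rangle=\sum_iy_i/(18k^2)$ and $\|\bar g_G\|_2=\|y\|_2/(3k)$, these are the two claimed inequalities. ∎

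## Appendix F. Proof of Corollary 6

For $1\le k\le d$, the level $\theta=k^{-\nu}$ corresponds to the rate $R_k=\frac\nu2\log_2(k^k/k!)$. Since $2^{k-1}\le k^k/k!\le e^{k-1}$, we have $1+R_k\asymp k$. Also,
$$D(R_k)=k^{1-\nu}+\sum_{k<i\le d}i^{-\nu}\asymp k^{1-\nu}.$$
Monotonicity gives $D(R)\asymp(1+R)^{1-\nu}$ for $R\le R_d$. For $R\ge R_d$, both quantities are $O(d^{1-\nu})$, while $J^\star\ge d^{1-\nu}$. Thus, for all $R\ge0$,
$$J^\star+D(R)\asymp J^\star+(1+R)^{1-\nu}.$$
Replacing $R$ by $R/312$ changes the right side by a factor depending only on $\nu$, so Theorem 4 gives the first claim. The second follows because $J^\star\asymp d^{1-\nu}$ for $1<\nu<2$, and $J^\star\asymp1/d$ for $\nu>2$. ∎
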